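# The VC-Dimension of Disambiguating Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for linear predictors do not depend on the dimension $n$. Alon, Hanneke, Holzman and Moran asked whether VC theory can account for this: is there a class of binary classifiers, with VC-dimension independent of $n$, that reproduces every halfspace outside its margin? We show that no such class exists, and we determine the smallest possible VC-dimension up to constant factors. It is $\Theta(n/\log n)$ for every fixed margin $\rho\in(0,1)$, and $\Theta\big(n\log(2/\rho)/\log(2n/\rho)\big)$ uniformly over margins bounded away from one. We also show that the outputs of any algorithm that learns large-margin halfspaces form a class of VC-dimension $\Omega(\log n/\log\log n)$. We give applications to empirical risk minimization, ensembles and streaming.

## 1. Introduction

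A linear predictor that separates most of its training sample with a large margin generalizes well in any dimension. The relative deviation margin bounds of Cortes, Mohri and Suresh (2020) are a sharp form of this fact. For unit-norm weights and inputs, with high probability over a sample $S$ of size $m$,

$$
R(w)\le \widehat R^{\rho}_S(w)+O\Big(\sqrt{\widehat R^{\rho}_S(w)\,\beta_m}+\beta_m\Big),\qquad \beta_m=\widetilde O\Big(\frac1{\rho^2m}\Big). \tag{1}
$$

Here $R$ is the generalization error and $\widehat R^\rho_S$ is the empirical $\rho$-margin loss. Larsen and Schalburg (2025) later found the optimal logarithmic factors.

Inequality (1) has the form of the classical relative deviation bound for a class of VC-dimension $1/\rho^2$ (Vapnik, 1998; Cortes, Greenberg and Mohri, 2019). This suggests that a small VC class might underlie it. Suppose that for every $w$ a binary class $\mathcal H$ contained a classifier $h_w$ equal to $\operatorname{sgn}\langle w,x\rangle$ whenever $|\langle w,x\rangle|\ge\rho$. Such a class is called a *disambiguation*. The empirical error of $h_w$ is at most $\widehat R^\rho_S(w)$. The classical bound would therefore give (1) for $h_w$, with $\operatorname{VC}(\mathcal H)$ in place of $1/\rho^2$.

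Counting labelings reveals no obstacle. On any $m$ points, $m^{O(1/\rho^2)}$ labelings suffice, exactly as for a class of VC-dimension $O(1/\rho^2)$. The question is whether these labelings can be chosen once, for all samples. Alon, Hanneke, Holzman and Moran (2021) posed it as an open problem.

This paper answers the question. Let $\mathsf D(n,\rho)$ be the least VC-dimension of a disambiguation in $\mathbb R^n$. We prove (Theorem 7) that, for margins bounded away from one,

$$
\mathsf D(n,\rho)=\Theta\left(\frac{n\log(2/\rho)}{\log(2n/\rho)}\right).
$$

A constant margin thus removes the dimension entirely from the sample complexity, but saves only a logarithmic factor in VC-dimension.

Section 2 introduces a smoothing technique. Section 3 uses it to prove the lower bounds, and Section 4 gives the matching construction. Section 5 treats arbitrary learning algorithms, and Section 6 contains applications.

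### 1.1 Previous work and our contributions

**Lower bounds for disambiguations.** Large-margin halfspaces are a central example of a partial concept class (Long, 2001; Alon et al., 2021). Alon et al. constructed partial classes of finite VC-dimension that have no disambiguation of finite VC-dimension. Their examples come from the Alon–Saks–Seymour problem and do not decide the case of halfspaces.

For halfspaces, Hatami, Hosseini and Meng (2023) ruled out disambiguation by halfspaces of lower dimension. Blondal et al. (2025) proved that the Littlestone dimension of a disambiguation must grow with $n$. Neither result bounds the VC-dimension from below. Chornomaz, Moran and Waknine (2025) related the question to a topological invariant, the spherical dimension.

*Our contribution:* We prove the lower bound $\Omega(n/\log n)$ for every fixed margin, however close to one. We know of no earlier lower bound on $\mathsf D(n,\rho)$ that grows with $n$ at a fixed margin.

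**Upper bounds.** On a finite domain, Alon et al. (2021) give disambiguations whose size depends on the number of points. Aiyer et al. (2026) use these to bound empirical $\ell_\infty$ covering numbers. On the whole sphere, the halfspaces themselves give $\mathsf D(n,\rho)\le n$.

*Our contribution:* We construct nonlinear disambiguations that match our lower bound. In particular, its logarithmic factor cannot be removed.

**Arbitrary algorithms.** Alon et al. (2021) showed that, for some partial classes, the outputs of every learner form a class of infinite VC-dimension.

*Our contribution:* We prove this for large-margin halfspaces in Hilbert space, with a quantitative version in $\mathbb R^n$.

**Proof techniques.** Our lower bound differentiates an exponential moment along a curve on which the exponent grows. This device comes from the theory of hypercontractivity (Gross, 1975; Borell, 1982). We also use the independence of a rotating Gaussian vector and its velocity, as in the Maurey–Pisier argument (Pisier, 1986), and the control of selection bias by relative entropy (Russo and Zou, 2016). Hardt and Woodruff (2013) used labeled Gaussian queries to extract information from a linear sketch, which is related in spirit.

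## 2. Gaussian smoothing

This section fixes notation and states two lemmas used in both lower bounds.

We write $\mathbb S^{n-1}$ for the Euclidean unit sphere and set $\operatorname{sgn}(0)=1$. Logarithms are natural. A family $\mathcal F$ of functions $\mathbb S^{n-1}\to[-1,1]$ is a *$\rho$-disambiguation* if, for each $e\in\mathbb S^{n-1}$, it contains a function $f^e$ such that

$$
f^e(x)=\operatorname{sgn}\langle e,x\rangle\qquad\text{whenever }|\langle e,x\rangle|\ge\rho .
$$

The family is *binary* if its members take values in $\{-1,1\}$. The quantity $\mathsf D(n,\rho)$ is the least VC-dimension of a binary $\rho$-disambiguation, and it is non-increasing in $\rho$. A *$\rho$-cap* is a set $\{x\in\mathbb S^{n-1}:\langle e,x\rangle\ge\rho\}$ with $\|e\|=1$.

We write $\mathcal N_2(\mathcal F,\epsilon,\mu)$ for the least number of $L_2(\mu)$ balls of radius $\epsilon$ that cover $\mathcal F$. By Haussler (1995), a binary class of VC-dimension $d$ satisfies

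$$
\mathcal N_2(\mathcal H,\epsilon,\mu)\le(11/\epsilon)^{2d},\qquad 0<\epsilon\le1, \tag{2}
$$

for every finitely supported probability measure $\mu$, and the centers can be taken in $\mathcal H$. We also use the Donsker–Varadhan inequality,

$$
\mathbb E_Q[Y]\le \operatorname{KL}(Q\|P)+\log\mathbb E_P[e^Y]. \tag{3}
$$

We make no measurability assumption on $\mathcal F$, and instead discretize it. Given $\rho'>\rho$, choose a finite set $\mathcal W\subset\mathbb S^{n-1}$ and a Borel map $x\mapsto\hat x$ from $\mathbb R^n$ to $\mathcal W$ with $\big\|\hat x-x/\|x\|\big\|\le(\rho'-\rho)/2$ for $x\ne0$. Define $f_w(x)=f^{\hat w}(\hat x)$. This function is jointly Borel, and

$$
f_w(x)=\operatorname{sgn}\langle w,x\rangle\qquad\text{whenever }|\langle w,x\rangle|\ge\rho'\|w\|\|x\|>0. \tag{4}
$$

The image $\hat\nu$ of any probability measure $\nu$ under $x\mapsto\hat x$ is finitely supported. Distances between the $f_w$ in $L_2(\nu)$ are distances between members of $\mathcal F$ in $L_2(\hat\nu)$.

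Throughout, $\xi$ is a standard Gaussian vector independent of everything else. For $z\in\mathbb R^n$ and $s>0$, let $\nu_{z,s}$ be the law of $z+\sqrt s\,\xi$, and put

$$
\Gamma_{z,s}f=s^{-1/2}\,\mathbb E\big[\xi f(z+\sqrt s\,\xi)\big].
$$

**Lemma 1.** *The linear map $\Gamma_{z,s}:L_2(\nu_{z,s})\to\mathbb R^n$ has norm at most $s^{-1/2}$. If $f$ is Borel and has at most linear growth, then $\Gamma_{z,s}f=\nabla_z\,\mathbb E f(z+\sqrt s\,\xi)$.*

*Proof.* The coordinates of $\xi$ are orthonormal, so the first claim is Bessel's inequality. The second follows by differentiating the Gaussian density. ∎

A small cover of a family therefore gives a small cover of its smoothed gradients. The next lemma relates those gradients to an exponential moment.

Let $(w,x)\mapsto f_w(x)$ be any bounded Borel function, and let $u_w(z,s)=\mathbb E_\xi f_w(z+\sqrt s\,\xi)$. Under a measure $P$, let $w$ be an integrable random vector and $y$ an independent standard Gaussian vector. For $s,K>0$ and $r^2+s<1$, define

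$$
\sigma=\sqrt{1-r^2-s},\qquad z=rw+\sigma y,\qquad g=w-\frac r\sigma\,y,\qquad v=\nabla_zu_w(z,s),
$$

$$
\Psi(r,s,K)=\frac1K\log\mathbb E_P\big[e^{Ku_w(z,s)}\big].
$$

Let $Q$ be the probability measure whose density with respect to $P$ is proportional to $e^{Ku_w(z,s)}$.

**Lemma 2.** *The function $\Psi$ is continuously differentiable, and*

$$
\partial_r\Psi=\mathbb E_Q\langle g,v\rangle,\qquad \partial_s\Psi=-\frac K2\,\mathbb E_Q\|v\|^2,\qquad \partial_K\Psi=\frac{\operatorname{KL}(Q\|P)}{K^2}.
$$

The proof is in Appendix A.

## 3. Lower bounds – Covering numbers

Our main lower bound applies to real-valued disambiguations. We need that generality in Section 5.

**Theorem 3.** *For every $\rho\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathcal F$ is a $\rho$-disambiguation on $\mathbb S^{n-1}$, then some finitely supported probability measure $\mu$ on a $\rho$-cap satisfies*

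$$
\log\mathcal N_2\big(\mathcal F,\,c/\sqrt n,\,\mu\big)\ge cn .
$$

The proof is in Appendix B.1. It takes $w$ to be Gaussian and moves the correlation $r$ from near $1$ to near $-1$. The margin condition forces $\Psi$ to fall from about $1$ to about $-1$, even when $K$ is a small multiple of $n$. Now $g$ is independent of $z$. If the gradient $v$ has few possible values given $z$, then $\mathbb E_Q\langle g,v\rangle$ can be large only when $v$ is long or $Q$ is far from $P$. By Lemma 2, decreasing $s$ compensates for the first effect and increasing $K$ compensates for the second. The fall of $\Psi$ must then be accounted for by the covering number.

**Corollary 4.** *For every $\rho\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, every binary $\rho$-disambiguation on $\mathbb S^{n-1}$ shatters at least $cn/\log n$ points of a single $\rho$-cap.*

*Proof.* Take the cap and the constant $c$ from Theorem 3. Let $d$ be the VC-dimension of the class restricted to that cap. By (2), $cn\le2d\log(11\sqrt n/c)$. ∎

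For small margins, a smoothed gradient determines $w$ up to distance $O(\rho)$. This gives an additional factor $\log(1/\rho)$.

**Theorem 5.** *There are absolute constants $c,\rho_1>0$ and $n_0$ such that, for $n\ge n_0$ and $1/n\le\rho\le\rho_1$,*

$$
\mathsf D(n+1,\rho)\ge c\,\frac{n\log(2/\rho)}{\log(2n/\rho)} .
$$

The proof is in Appendix B.2.

## 4. Upper bounds – Random thresholds

We next show that the logarithmic saving can be attained.

**Theorem 6.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $n^{-1/4}\le\rho<1$,*

$$
\mathsf D(n,\rho)\le\frac{800\,n\log(17/\rho)}{\log n}+200 .
$$

The proof is in Appendix C. The classifiers compare $\langle w,x\rangle$ with a threshold inside the margin. We place the weight vectors at the leaves of a tree of depth $O(\log n)$. Each node on the path to $w$ contributes one random digit to the threshold at $x$. For any set of points of the relevant size, only polynomially many nodes leave many labels undecided. The number of labelings is therefore governed by the branching at a single level of the tree.

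Together, these bounds give our main result.

**Theorem 7 (Optimal disambiguation).** *There is an absolute constant $C$, and for every $\rho_0\in(0,1)$ there is $c>0$, such that for all $n\ge2$ and $0<\rho\le\rho_0$,*

$$
c\,\frac{n\log(2/\rho)}{\log(2n/\rho)}\;\le\;\mathsf D(n,\rho)\;\le\;C\,\frac{n\log(2/\rho)}{\log(2n/\rho)} .
$$

*Proof.* We have $1\le\mathsf D(n,\rho)\le n$, and the ratio of logarithms lies in $[\log2/\log(2n),1]$. We may therefore assume that $n$ is large.

For the upper bound, use Theorem 6 if $\rho\ge n^{-1/4}$. Otherwise the ratio of logarithms is at least $1/5$, and $\mathsf D(n,\rho)\le n$ suffices.

For the lower bound, there are three ranges.

- If $\rho_1\le\rho\le\rho_0$, use $\mathsf D(n,\rho)\ge\mathsf D(n,\rho_0)$ and Corollary 4.
- If $1/(n-1)\le\rho\le\rho_1$, use Theorem 5.
- If $\rho<1/(n-1)$, monotonicity and Theorem 5 give $\mathsf D(n,\rho)=\Omega(n)$. ∎

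## 5. Lower bounds for arbitrary learning algorithms

A learner need not reproduce a halfspace at every point outside the margin. It only needs small error under the data distribution. Call a binary class $\mathcal H$ *$\rho$-sufficient* if, for every unit vector $e$ and every finitely supported distribution on $\{x\in\mathbb S^{n-1}:|\langle e,x\rangle|\ge\rho\}$, some $h\in\mathcal H$ disagrees with $\operatorname{sgn}\langle e,x\rangle$ with probability at most $1/3$.

The possible outputs of any learner for $\rho$-margin halfspaces form a $\rho$-sufficient class. The learner may be improper or randomized, and may use any number of examples.

**Theorem 8.** *For every $\rho\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $n$, every $\rho$-sufficient class on $\mathbb S^{n-1}$ has VC-dimension at least $c\log n/\log\log n$. Some $\rho$-sufficient class has VC-dimension at most $C\log n$.*

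The proof, in Appendix D, applies Theorem 3 to clipped convex combinations of the classifiers. It follows that no algorithm has a dimension-free guarantee that can be obtained by bounding the VC-dimension of its range.

## 6. Applications

**Linear hypothesis sets.** The unit sphere of an infinite-dimensional Hilbert space contains $\mathbb S^{n-1}$ for every $n$. Hence, for any $\rho<1$, its $\rho$-margin halfspaces have no disambiguation of finite VC-dimension. By Theorem 8, the range of every learner for them also has infinite VC-dimension. Both statements remain true if we allow inputs in the unit ball or affine predictors, since this only enlarges the problem.

**Empirical risk minimization.** The failure of uniform convergence already occurs on data separable with margin $\rho$.

**Corollary 9.** *Fix $\rho\in(0,1)$. There is $c>0$ such that, for large $n$ and every binary $\rho$-disambiguation $\mathcal H$, some distribution separable with margin $\rho$ has the following property. For every sample of size at most $cn/\log n$, some $h\in\mathcal H$ has empirical error zero and generalization error at least $1/2$.*

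*Proof.* Take the uniform distribution on the shattered set of Corollary 4, with all labels $+1$. The center of the cap classifies it with margin $\rho$. If the sample contains at most half of the set, choose $h$ positive on the sampled points and negative on the rest. ∎

On the same distribution, (1) guarantees error $\widetilde O(1/(\rho^2m))$ for the maximum-margin predictor.

**Ensembles of predictors.** Our bounds transfer to the Boolean cube, where the problem is known as Gap Hamming.

**Corollary 10.** *Fix $\rho\in(0,1)$. Consider binary classes on $\{-1,1\}^N$ that contain, for each $a\in\{-1,1\}^N$, a function equal to $\operatorname{sgn}\langle a,b\rangle$ at every $b$ with $|\langle a,b\rangle|\ge\rho N$. The least VC-dimension of such a class is $\Theta(N/\log N)$.*

*Proof.* The upper bound follows from Theorem 7, since the normalized cube lies on the sphere.

For the lower bound, let $\delta=(1-\rho)/4$ and $n=\lfloor c\delta^2N\rfloor$, with $c$ a small absolute constant. Put $\phi(x)=(\operatorname{sgn}\langle \xi_j,x\rangle)_{j\le N}$ for independent standard Gaussian vectors $\xi_j\in\mathbb R^n$. Symmetric differences of two halfspaces have VC-dimension $O(n)$. By the VC uniform convergence theorem, some choice of the $\xi_j$ makes the normalized Hamming distance between $\phi(w)$ and $\phi(x)$ lie within $\delta$ of $\arccos\langle w,x\rangle/\pi$, for all unit $w$ and $x$. Composing the class with $\phi$ then gives a binary $\cos(\pi\delta)$-disambiguation on $\mathbb S^{n-1}$, with no larger VC-dimension. Apply Corollary 4. ∎

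The function $b\mapsto\langle a,b\rangle/N$ is a convex combination of the $2N$ base classifiers $b\mapsto\pm b_j$. For $N=2^{d-1}$, this base class has VC-dimension at most $d$. Margin bounds for its ensembles scale with $d/\rho^2$ (Schapire et al., 1998), whereas every disambiguation of them has VC-dimension $\Omega(2^d/d)$.

**Streaming.** A randomized algorithm is *pseudo-deterministic* if, on each input, it returns one fixed valid answer with probability at least $2/3$ (see Goldwasser et al., 2020).

**Corollary 11.** *A one-pass pseudo-deterministic algorithm that estimates the number of distinct elements within $10\%$, over a universe of size $2N$, needs $\Omega(N/\log N)$ bits of memory.*

*Proof.* Stream the pairs $(j,a_j)$ and then the pairs $(j,b_j)$. The number of distinct elements is $N$ plus the Hamming distance between $a$ and $b$. Comparing the fixed answer with $3N/2$ defines a class as in Corollary 10, with $\rho=1/2$. Sending the memory state after the first half is a one-way protocol for evaluating that class. Bounded-error one-way communication is at least a constant times the VC-dimension (Kremer, Nisan and Ron, 1999). ∎

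## 7. Conclusion

We determined the least VC-dimension of a disambiguation of large-margin halfspaces. It is within a logarithmic factor of the ambient dimension, so dimension-free margin bounds cannot be derived from VC bounds for any fixed class of classifiers.

Two questions are not settled here. Theorem 8 leaves a gap of $\log\log n$. Also, our constants deteriorate as $\rho\to1$. Our results therefore do not decide the spherical dimension problem of Chornomaz, Moran and Waknine (2025), in which the margin may approach one arbitrarily fast with $n$.

## Appendix A. Gaussian smoothing

*Proof of Lemma 2.* For $s$ bounded away from zero, $u_w$ and each of its derivatives are bounded uniformly in $w$ and $z$. We may therefore differentiate under the expectation, and the resulting derivatives are continuous.

Since $\partial z/\partial r=g$, the first identity is the chain rule.

For the second, use the heat equation $\partial_su_w=\frac12\Delta u_w$ and $\partial z/\partial s=-y/(2\sigma)$ to get

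$$
\partial_s\Psi=\mathbb E_Q\Big[\tfrac12\Delta u_w-\tfrac1{2\sigma}\langle y,v\rangle\Big].
$$

Gaussian integration by parts in $y$, with $w$ fixed, gives

$$
\mathbb E_P\big[e^{Ku_w}\langle y,v\rangle\big]=\sigma\,\mathbb E_P\big[e^{Ku_w}(\Delta u_w+K\|v\|^2)\big].
$$

The Laplacians cancel, which proves the second identity.

Finally,

$$
K^2\partial_K\Psi=K\,\mathbb E_Q[u_w]-\log\mathbb E_P[e^{Ku_w}]=\operatorname{KL}(Q\|P).\qquad∎
$$

## Appendix B. Lower bounds – Covering numbers

### B.1 Proof of Theorem 3

Set

$$
\rho'=\frac{1+\rho}2,\qquad r_0=\frac{1+\rho'}2,\qquad s_0=\frac{1-r_0^2}4,\qquad a=\frac{s_0^2}2,\qquad \epsilon=\frac{s_0}{40\sqrt n}.
$$

Let $N$ be the supremum of $\mathcal N_2(\mathcal F,\epsilon,\mu)$ over all finitely supported $\mu$ on $\rho$-caps. We may assume that $N$ is finite, and must show that $\log N\ge cn$.

Let $f_w$ be the discretization (4). We apply Lemma 2 with $w$ standard Gaussian, $|r|\le r_0$ and $s\in[s_0,2s_0]$. In this range $\sigma^2\ge2s_0$. The vectors $z$ and $g$ are jointly Gaussian, with cross-covariance $(r-r)I=0$. Thus, under $P$, they are independent, and

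$$
z\sim N(0,(1-s)I),\qquad g\sim N(0,\tau^2I),\qquad \tau^2=\frac{1-s}{\sigma^2}\le\frac1{2s_0}.
$$

**Step 1: concentration.** Call $z$ *regular* if $\|z\|^2\ge r_0^2n$. There is $\kappa=\kappa(\rho)\in(0,1]$ such that, for large $n$ and all $s\in[s_0,2s_0]$, each of the following events has probability at most $e^{-3\kappa n}$.

1. The vector $z$ is not regular.
2. For a fixed regular $z$, the vector $x=z+\sqrt s\,\xi$ satisfies $\langle z,x\rangle<\rho'\|z\|\|x\|$.
3. For $r=\pm r_0$, we have $f_w(z+\sqrt s\,\xi)\ne\operatorname{sgn}(r)$.

The first bound is a chi-squared tail bound, since $1-s\ge(1+r_0^2)/2>r_0^2$.

For the second, fix a small $\delta>0$. Outside an event of exponentially small probability, $\|\xi\|^2\le2n$ and $|\langle z,\xi\rangle|\le\delta\sqrt n\,\|z\|$. Then $s\|\xi\|^2/\|z\|^2\le(1-r_0^2)/r_0^2$. The cosine between $z$ and $x$ is therefore at least $r_0-O(\delta)$, which exceeds $\rho'$ for small $\delta$.

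For the third, $x=z+\sqrt s\,\xi$ is a standard Gaussian vector whose coordinates have correlation $r$ with those of $w$. Apply Bernstein's inequality to $\langle w,x\rangle$, $\|w\|^2$ and $\|x\|^2$, and use (4) with $r_0>\rho'$.

From now on, $K\le\kappa n$. Since $|u_w|\le1$,

$$
dQ/dP\le e^{2K},\qquad \operatorname{KL}(Q\|P)\le2K\le2n. \tag{5}
$$

**Step 2: covering the gradients.** Fix a regular $z$. By the second bound of Step 1, all but $e^{-3\kappa n}$ of the mass of $\hat\nu_{z,s}$ lies in the $\rho$-cap centered at $z/\|z\|$. Take an $\epsilon$-cover of $\mathcal F$, of size at most $N$, for $\hat\nu_{z,s}$ conditioned on that cap. Extend its centers by zero outside the cap. For large $n$, this gives a $2\epsilon$-cover of $\{f_w\}$ in $L_2(\nu_{z,s})$.

Put $\tilde v=v\,1_{z\text{ regular}}$. By Lemma 1, for every $z$ there is a set $\mathcal C_z\subset\mathbb R^n$ of at most $N$ points such that every possible value of $\tilde v$ lies within

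$$
\eta=\frac{2\epsilon}{\sqrt{s_0}}=\frac{\sqrt{s_0}}{20\sqrt n}
$$

of $\mathcal C_z$. For non-regular $z$, take $\mathcal C_z=\{0\}$.

For $\lambda>0$, define

$$
Y=\lambda\langle g,\tilde v\rangle-\lambda\eta\|g\|-\frac{\lambda^2}{2s_0}\big(\|\tilde v\|^2+\eta^2\big).
$$

If $\|\tilde v-p\|\le\eta$, then $\|p\|^2\le2\|\tilde v\|^2+2\eta^2$. Hence

$$
Y\le\max_{p\in\mathcal C_z}\Big(\lambda\langle g,p\rangle-\tfrac12\lambda^2\tau^2\|p\|^2\Big).
$$

Since $g$ is independent of $z$, integrating over $g$ gives $\mathbb E_P[e^Y]\le N$. By (3) and $\|\tilde v\|\le\|v\|$,

$$
\mathbb E_Q\langle g,\tilde v\rangle\le\frac\lambda{2s_0}\mathbb E_Q\|v\|^2+\frac{\operatorname{KL}(Q\|P)+\log N}\lambda+\eta\,\mathbb E_Q\|g\|+\frac{\lambda\eta^2}{2s_0}. \tag{6}
$$

**Step 3: a differential inequality.** Take $\lambda=aK$. We bound three error terms.

First, $\mathbb E_P\exp(\|g\|^2/(4\tau^2))=2^{n/2}$. By (3) and (5),

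$$
\mathbb E_Q\|g\|^2\le4\tau^2(2n+n/2)\le5n/s_0,
$$

so $\eta\,\mathbb E_Q\|g\|\le\sqrt5/20$.

Second, $\lambda\eta^2/(2s_0)\le s_0^2/1600$.

Third, Lemma 1 gives $\|v\|\le s_0^{-1/2}$. By (5) and the independence of $g$ and $z$,

$$
\big|\mathbb E_Q\langle g,v-\tilde v\rangle\big|\le e^{2K}s_0^{-1/2}\,\tau\sqrt n\;e^{-3\kappa n}\le\frac{\sqrt n}{s_0}\,e^{-\kappa n}.
$$

For large $n$, these three terms sum to at most $1/8$. Substituting the identities of Lemma 2 into (6), and using $a/s_0=s_0/2$, gives

$$
\partial_r\Psi\le-\frac{s_0}2\,\partial_s\Psi+\frac Ka\,\partial_K\Psi+\frac{\log N}{aK}+\frac18. \tag{7}
$$

**Step 4: integration along a curve.** For $0\le t\le2r_0$, let

$$
r(t)=r_0-t,\qquad s(t)=2s_0-\frac{s_0t}2,\qquad K(t)=K_0e^{t/a},\qquad K_0=\kappa n\,e^{-2r_0/a}.
$$

These parameters remain in the ranges considered above. Put $\psi(t)=\Psi(r(t),s(t),K(t))$. By (7),

$$
\psi'(t)=-\partial_r\Psi-\frac{s_0}2\,\partial_s\Psi+\frac Ka\,\partial_K\Psi\ge-\frac{\log N}{aK(t)}-\frac18 .
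$$

Integrating gives

$$
\psi(0)-\psi(2r_0)\le\frac{\log N}{K_0}+\frac14. \tag{8}
$$

At $t=0$, Jensen's inequality and the third bound of Step 1 give

$$
\psi(0)\ge\mathbb E f_w(z+\sqrt s\,\xi)\ge1-2e^{-3\kappa n}.
$$

At $t=2r_0$ we have $r=-r_0$ and $K=\kappa n$. Jensen's inequality in $\xi$ gives

$$
\mathbb E_P\big[e^{Ku_w}\big]\le\mathbb E\big[e^{Kf_w(z+\sqrt s\,\xi)}\big]\le e^{-K}+e^{-3K}e^K\le2e^{-K}.
$$

Thus $\psi(2r_0)\le-1+(\log2)/(\kappa n)$. For large $n$, the left side of (8) is at least $5/4$, and so $\log N\ge K_0$. The theorem follows with $c=\min\{s_0/40,\ \kappa e^{-2r_0/a}\}$. ∎

### B.2 Proof of Theorem 5

Let $\mathcal H$ be a binary $\rho$-disambiguation on $\mathbb S^n$ of VC-dimension $d$. Discretize it with $\rho'=2\rho$. For $w\in\mathbb S^{n-1}$, let $h_w(x,t)$, where $(x,t)\in\mathbb R^n\times\mathbb R$, be the function attached to the vector $(w,1)$.

**Step 1: approximating the inner product.** Let $B=8\sqrt n$, and define

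$$
G_w(x)=\begin{cases}\frac12\int_{-B}^Bh_w(x,t)\,dt&\text{if }\|x\|\le B,\\ \langle w,x\rangle&\text{otherwise.}\end{cases}
$$

Suppose that $\|x\|\le B$ and $|t|\le B$. By (4), $h_w(x,t)=\operatorname{sgn}(\langle w,x\rangle+t)$ whenever $|\langle w,x\rangle+t|\ge4\rho B$. Also, $\frac12\int_{-B}^B\operatorname{sgn}(\alpha+t)\,dt=\alpha$ for $|\alpha|\le B$. Therefore the error $E_w(x)=G_w(x)-\langle w,x\rangle$ satisfies $|E_w|\le8\rho B$ everywhere.

**Step 2: a point where many errors have small gradient.** Apply Lemma 2 to the functions $E_w$, with $w$ uniform on $\mathbb S^{n-1}$, $r=0$ and $K=n/(8\rho B)$. Then $|\Psi|\le8\rho B$ and $dQ/dP\le e^{2n}$.

By the mean value theorem, some $s\in[1/4,3/4]$ satisfies $-\partial_s\Psi\le32\rho B$. For this $s$,

$$
\mathbb E_Q\|v\|^2\le64\rho B/K=2^{15}\rho^2 .
$$

Markov's inequality gives $Q(\|v\|>400\rho)\le1/4$. Gaussian concentration gives

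$$
Q(\|z\|>4\sqrt n)\le e^{2n}e^{-9n/2}\le1/4 .
$$

Hence

$$
P\big(\|v\|\le400\rho,\ \|z\|\le4\sqrt n\big)\ge\tfrac12e^{-2n}.
$$

Under $P$, the vectors $z$ and $w$ are independent. By Lemma 1, $v=\Gamma_{z,s}G_w-w$. We can therefore fix $z$ with $\|z\|\le4\sqrt n$ such that the set

$$
\mathcal A=\big\{w\in\mathbb S^{n-1}:\|\Gamma_{z,s}G_w-w\|\le400\rho\big\}
$$

has normalized measure at least $\frac12e^{-2n}$.

**Step 3: counting.** Let $\mu$ be the product of $\nu_{z,s}$ and the uniform distribution on $[-B,B]$. If $x=z+\sqrt s\,\xi$ has norm greater than $B$, then $\|\xi\|>4\sqrt n$ and $\|x\|\le2\|\xi\|$. Thus $\|x\|\,1_{\|x\|>B}$ has $L_2(\nu_{z,s})$ norm at most $1/n$ for large $n$. Lemma 1 and Jensen's inequality give

$$
\|\Gamma_{z,s}G_w-\Gamma_{z,s}G_{w'}\|\le2B\,\|h_w-h_{w'}\|_{L_2(\mu)}+4/n .
$$

By (2), at most $(11B/\rho)^{2d}$ balls of radius $\rho/B$ in $L_2(\mu)$ cover the functions $h_w$. Suppose that $w,w'\in\mathcal A$ and that $h_w,h_{w'}$ lie in the same ball. Since $\rho\ge1/n$,

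$$
\|w-w'\|\le800\rho+4\rho+4/n\le808\rho .
$$

A Euclidean ball of radius $\delta$ contains at most a fraction $\delta^{n-1}$ of the unit sphere, because the surface area of convex bodies is monotone under inclusion. Consequently,

$$
(11B/\rho)^{2d}\,(808\rho)^{n-1}\ge\tfrac12e^{-2n}.
$$

If $\rho_1$ is small enough, this implies $2d\log(88\sqrt n/\rho)\ge\frac n4\log(2/\rho)$, which proves the theorem. ∎

## Appendix C. Upper bounds – Random thresholds

*Proof of Theorem 6.* Let $\mathcal W$ be a $(\rho/8)$-net of $\mathbb S^{n-1}$ with $|\mathcal W|\le(17/\rho)^n$, and let $\hat x$ denote a net point nearest to $x$. Let $k$ be the least multiple of $200$ that is at least $800\,n\log(17/\rho)/\log n$. Set

$$
p=\frac k{200},\qquad q=2^{10},\qquad b=2^{k/10},\qquad L=\Big\lceil\frac{\log|\mathcal W|}{\log b}\Big\rceil,\qquad \delta_0=\rho q^{-L}.
$$

Then $q^L\le q|\mathcal W|^{100/k}\le qn^{1/8}$, so $\delta_0\ge n^{-3/8}/q$. Since $k\ge n/\log n$, for large $n$ we have

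$$
200/\delta_0^2\le k/10. \tag{9}
$$

**Step 1: the construction.** Identify $\mathcal W$ with a set of leaves of the complete $b$-ary tree of depth $L$. For every non-root node $v$ and every $x\in\mathcal W$, draw $j(v,x)$ independently and uniformly from $\{1,\dots,q\}$.

At the root, let $I(\text{root},x)=[-\rho/2,\rho/2)$. At any other node $v$, split the parent's interval into $q$ equal half-open intervals and let $I(v,x)$ be the $j(v,x)$-th of them. For $w\in\mathcal W$, let $\theta(w,x)$ be the left endpoint of $I(w,x)$, and define

$$
h_w(x)=\operatorname{sgn}\big(\langle w,\hat x\rangle-\theta(w,\hat x)\big).
$$

For unit $w$ and $x$ we have $|\langle\hat w,\hat x\rangle-\langle w,x\rangle|\le\rho/4$, and $|\theta|\le\rho/2$. Thus $\{h_w:w\in\mathcal W\}$ is a $\rho$-disambiguation for every outcome of the draws. It suffices to find an outcome for which no $k$ points of $\mathcal W$ are shattered.

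**Step 2: the inner products lie near a subspace.** Fix distinct $x_1,\dots,x_k\in\mathcal W$, and let $A$ be the matrix with these rows. Let $V\subset\mathbb R^k$ be spanned by $p$ leading eigenvectors of $AA^\top$, and let $\Pi$ be the orthogonal projection onto $V$. The trace of $AA^\top$ is $k$, so every unit $w$ satisfies

$$
\|Aw-\Pi Aw\|^2\le k/(p+1)\le200 .
$$

By (9),

$$
|\langle w,x_i\rangle-(\Pi Aw)_i|\le\delta_0\quad\text{for all but at most }k/10\text{ indices }i. \tag{10}
$$

**Step 3: critical nodes.** Consider a non-root node $v$. Write its parent's interval at $x_i$ as $[a_i,a_i+q\delta)$, where $\delta\ge\delta_0$. For $t\in V$, define

$$
c_i(t)=\#\big\{l\in\{-1,0,\dots,q+1\}:t_i\ge a_i+l\delta\big\}-1 .
$$

For $1\le j\le q$, we have $c_i(t)=j$ exactly when $t_i$ lies in the $j$-th subinterval.

The vector $c(t)$ is determined by $k(q+3)$ comparisons of linear functions of $t$ with fixed numbers. Comparing a $p$-dimensional space of functions with a fixed function gives a class of VC-dimension at most $p$ (Dudley, 1999, Section 4.2). By Sauer's lemma, the number of distinct vectors $c(t)$ is at most

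$$
\big(ek(q+3)/p\big)^p=(205400\,e)^p\le2^{20p}=b. \tag{11}
$$

Call $v$ *critical* if, for some $t\in V$, at least $k/10$ indices satisfy $|c_i(t)-j(v,x_i)|\le1$. The vectors $c(t)$ depend only on the draws at proper ancestors of $v$. Conditionally on all draws outside the subtree rooted at $v$, the probability that $v$ is critical is at most

$$
b\binom k{k/10}\Big(\frac3q\Big)^{k/10}\le\Big(\frac{60e}{1024}\Big)^{k/10}\le\frac{3^{-k/10}}b. \tag{12}
$$

Let $\mathcal T$ be the set of critical nodes all of whose non-root ancestors are critical. Put $M=\lceil k\log|\mathcal W|\rceil+1$. If $|\mathcal T|\ge M$, then some subtree containing the root has exactly $M$ other nodes, all of them critical.

A subtree of this size is specified by listing, in breadth-first order, which children of each node it contains. The number of such subtrees is therefore at most $\binom{b(M+1)}M\le(2eb)^M$. Revealing the draws from the root downward and applying (12), we obtain

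$$
\mathbb P(|\mathcal T|\ge M)\le\big(2e\cdot3^{-k/10}\big)^M\le e^{-M}<|\mathcal W|^{-k}.
$$

By a union bound, we can fix the draws so that $|\mathcal T|<M$ for every choice of $x_1,\dots,x_k$. For large $n$ we also have $M\le n^3$.

**Step 4: counting labelings.** Fix $x_1,\dots,x_k$. The leaves in $\mathcal T$ contribute fewer than $M$ labelings.

For any other $w\in\mathcal W$, let $v$ be the first non-root node on the path to $w$ that is not critical. Its parent is the root or belongs to $\mathcal T$, so there are at most $Mb$ choices for $v$. Put $t=\Pi Aw$. By (11), the pair $(v,c(t))$ takes at most $Mb^2$ values.

Write $j=j(v,x_i)$. Since $v$ is not critical, and by (10), all but at most $k/5$ indices satisfy both $|c_i(t)-j|\ge2$ and $|\langle w,x_i\rangle-t_i|\le\delta$. The intervals are nested, so $\theta(w,x_i)\in[a_i+(j-1)\delta,\ a_i+j\delta)$. For each such index, one of the following holds.

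- If $c_i(t)\ge j+2$, then $t_i\ge a_i+(j+1)\delta$, and hence $h_w(x_i)=1$.
- If $c_i(t)\le j-2$, then $t_i<a_i+(j-2)\delta$, and hence $h_w(x_i)=-1$.

The labeling given by $h_w$ thus lies within Hamming distance $k/5$ of a labeling determined by $(v,c(t))$. A Hamming ball of this radius has at most $2^{0.73k}$ elements. The total number of labelings is at most

$$
M+Mb^2\,2^{0.73k}\le2n^3\,2^{0.93k}<2^k
$$

for large $n$. No set of $k$ points is shattered. ∎

## Appendix D. Arbitrary learning algorithms

*Proof of Theorem 8.*

**Lower bound.** Let $\mathcal H$ be $\rho$-sufficient, with finite VC-dimension $d$. Necessarily $d\ge1$. Put $\rho'=(1+\rho)/2$, and take the finite set $\mathcal W$ and the map $x\mapsto\hat x$ of Section 2.

Fix $e\in\mathcal W$. Consider the finite game between the restrictions of $\mathcal H$ to $\mathcal W$ and the points $x\in\mathcal W$ with $|\langle e,x\rangle|\ge\rho$. As in the usual analysis of boosting, the minimax theorem gives $g^e\in\operatorname{conv}\mathcal H$ with $g^e(x)\operatorname{sgn}\langle e,x\rangle\ge1/3$ at all these points.

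The functions $x\mapsto3g^e(\hat x)$, clipped to $[-1,1]$, form a $\rho'$-disambiguation. Clipping is $1$-Lipschitz. By Theorem 3, there are $c=c(\rho)\in(0,1)$ and a finitely supported $\mu$ such that

$$
\log\mathcal N_2(\operatorname{conv}\mathcal H,2\epsilon,\mu)\ge cn,\qquad \epsilon=\frac c{6\sqrt n}. \tag{13}
$$

We now bound the same quantity from above. For $\eta\in(0,1]$, let $\mathcal H_0\subset\mathcal H$ be an $\eta$-cover in $L_2(\mu)$ of size at most $(11/\eta)^{2d}$. Let $T$ consist of the differences between each $h\in\mathcal H$ and a nearest element of $\mathcal H_0$. Then

$$
\operatorname{conv}\mathcal H\subset\operatorname{conv}\mathcal H_0+\operatorname{conv}T .
$$

The first summand lies in the unit ball of a space of dimension at most $|\mathcal H_0|$. Its $\epsilon$-covering number is therefore at most $(3/\epsilon)^{|\mathcal H_0|}$.

For the second summand, let $\omega$ denote Gaussian width in the Euclidean space $L_2(\mu)$. It is unchanged by taking convex hulls. The Sudakov and Dudley inequalities (Vershynin, 2018, Chapters 7 and 8) give

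$$
\epsilon\sqrt{\log\mathcal N_2(\operatorname{conv}T,\epsilon,\mu)}\le C_1\,\omega(T)\le C_2\int_0^\eta\sqrt{\log\mathcal N_2(T,t,\mu)}\,dt,
$$

where the constants are absolute and we used that $T$ lies in the ball of radius $\eta$. For $t\le\eta$, (2) gives $\mathcal N_2(T,t,\mu)\le|\mathcal H_0|(11/t)^{2d}\le(11/t)^{4d}$. Combining these estimates with (13) yields

$$
cn\le(11/\eta)^{2d}\log(3/\epsilon)+C_3\,\frac{\eta^2d\log(11/\eta)}{\epsilon^2}.
$$

Take $\eta=\eta_0/d$. Then $\eta^2d\log(11/\eta)\le11\eta_0$, so the last term is at most $cn/2$ for a small constant $\eta_0=\eta_0(\rho)$. Hence $(11d/\eta_0)^{2d}=\Omega(n/\log n)$, which gives $d=\Omega(\log n/\log\log n)$.

**Upper bound.** We use a standard sparsification by sampling. Given a unit vector $w$, draw an index $j$ with probability $w_j^2$. For every unit $x$, the variable $x_j/w_j$ has mean $\langle w,x\rangle$ and second moment at most one.

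Average $k=\lceil3/\rho^2\rceil$ independent copies. By Chebyshev's inequality, the average has the sign of $\langle w,x\rangle$ with probability at least $2/3$ whenever $|\langle w,x\rangle|\ge\rho$. Averaging over $x$ shows that the halfspaces with at most $k$ nonzero coefficients form a $\rho$-sufficient class.

By Sauer's lemma, this class has at most $n^k(m+1)^k$ labelings on $m$ points. Its VC-dimension is therefore $O(k\log(nk))$. ∎
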